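# Robust surgery scheduling with square-root bounds: three scenarios and a constant-factor guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized predictions of surgical durations can be turned into a robust schedule by bounding the total deviation of every run of consecutive cases by a multiple of its standard deviation. Dean et al. (2022) make this model tractable by exchanging a maximum and a sum, so that each patient faces a different worst day. We ask how much the exchange can cost. For every schedule, we construct three scenarios in the uncertainty set such that each patient's worst-case delay is at most √2 times the sum of that patient's three delays. The resulting linear program is therefore a 3√2-approximation of the min-max problem, for any number of cases, any variances and any nonnegative delay costs. Two scenarios cannot give any constant, the factor cannot be lowered below 3, and computing a schedule's exact worst-case cost is NP-hard. For equal waiting costs we also solve the linear program explicitly. If the robustness parameter is fixed and an explicit condition on the length of the day holds, its best case order puts the most variable surgery in the middle.

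**Keywords** Operations research · Surgery scheduling · Robust optimization · Approximation algorithms · Appointment sequencing

## 1 Introduction

Health records now allow a hospital to predict a separate duration distribution for every surgical case. Dean et al. [8] obtain such distributions from quantile regression forests and pass them to three scheduling models. Their robust optimization (RO) model constrains every run of consecutive cases on the scale of the central limit theorem, following [3]. To reach a linear program (LP), they replace the worst case of the total delay by the total of the worst-case delays.

They show that this gives an upper bound, but not how loose it can be. There is reason for concern, because the uncertainty set is designed to prevent many cases from overrunning together. The LP could be charging for $n$ bad days that exclude one another.

The conservatism of such exchanges is well recognized. Gorissen and den Hertog [10] and Ardestani-Jaafari and Delage [1] develop tighter formulations for sums of maxima, and Brugman et al. [6] give an exact cutting-set method for appointment scheduling over general convex sets. Robust queueing theory [4] uses square-root bounds to compute the worst case of one customer, and [14] uses related sets to obtain closed-form inventory policies. For appointment scheduling, closed forms and approximation guarantees are available under box uncertainty [5, 16, 17]. There a single scenario maximizes every waiting time, so our question does not arise. To our knowledge, no bound independent of $n$ was known for the set in [8].

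Our main result is that the exchange costs at most a factor $3\sqrt2<4.25$. Three suitably chosen scenarios account for all worst-case delays up to a constant, and three is the smallest number with this property. The square root matters: we show that the loss can grow linearly in $n$ for other bounds on runs. We also prove that the quantity the LP replaces is NP-hard to compute.

We then determine what the LP recommends when waiting costs are equal. Its solution is explicit and depends on moving sums of the variances. This leads to a sequencing rule that differs from the familiar smallest-variance-first rule, which is optimal or near-optimal under assumptions in several other models [5, 7, 13]. For a fixed robustness parameter and a long enough day, the LP is minimized by an organ-pipe order.

Section 2 sets up the model, and Section 3 constructs the scenarios. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. Appendix A contains the proofs.

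## 2 The robust surgery scheduling model

Cases $1,\dots,n$, with $n\ge2$, are performed in this order in one room. Case $j$ has predicted mean $\mu_j\ge0$ and standard deviation $\sigma_j>0$. Given a robustness parameter $\Gamma>0$, we call $a_j=\Gamma\sigma_j$ its *spread*. For $0\le k\le i\le n$ let

$$d(k,i)=d(i,k)=\Big(\sum_{k<j\le i}a_j^2\Big)^{1/2}.$$

This is a metric on $\{0,\dots,n\}$. A duration vector $Z=(z_j)$ is described by its path $S_i=\sum_{j\le i}(z_j-\mu_j)$, with $S_0=0$. The uncertainty set is

$$\mathcal U=\{Z:\ |S_i-S_k|\le d(k,i)\ \text{ for all } k,i\},\tag{1}$$

and its elements are *scenarios*. This is the set of [8, Eqs. 10 and 19], read so as to include runs that end with the last case, as their overtime term requires. As in [8], no sign constraint is added. Durations are automatically nonnegative when every $\mu_j\ge a_j$.

A schedule $X=(x_j)$ gives case $j$ the time allowance $x_j$. With closing time $T\ge0$, the feasible region is $\mathcal X=\{X\ge0:\sum_jx_j\le T\}$. Write $b_j=x_j-\mu_j$ for the *buffer* and $B_i=\sum_{j\le i}b_j$. The delay after case $i$ satisfies $W_0=0$ and $W_i=(W_{i-1}+z_i-x_i)^+$, so

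$$W_i(Z)=\max_{0\le k\le i}\{(S_i-S_k)-(B_i-B_k)\}.$$

For $i<n$ this is the wait of patient $i+1$, and $W_n$ is the overtime. Its worst case is

$$Q_i=\max_{Z\in\mathcal U}W_i(Z)=\max_{0\le k\le i}g(k,i),\qquad g(k,i)=d(k,i)-(B_i-B_k),$$

because the path $S_i=d(k,i)-d(k,0)$ lies in $\mathcal U$ for each $k$.

Given costs $c_i\ge0$, we compare

$$V(X)=\max_{Z\in\mathcal U}\sum_{i=1}^nc_iW_i(Z)\qquad\text{and}\qquad L(X)=\sum_{i=1}^nc_iQ_i .$$

Clearly $V\le L$. Let $V^*$ and $L^*$ be their minima over $\mathcal X$. The *standard costs* are $c_1=\dots=c_{n-1}=1$ and $c_n=\phi>0$. With these costs, $V^*$ is the min-max problem [8, Eq. 11] and $L^*$ is the LP [8, Eq. 16].

Concavity of the square root gives the Monge inequality

$$d(h,i)+d(k,j)\ \ge\ d(h,j)+d(k,i)\qquad(h\le k\le i\le j).\tag{2}$$

The buffers cancel, so (2) also holds for $g$.

## 3 Scenarios that are extreme on many runs at once

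Two adjacent runs cannot both attain their upper bounds in (1). Two separated runs may also be incompatible if the cases between them have little variance. Nevertheless, every partition of the day can be handled by three scenarios.

**Lemma 1** *Let breakpoints $0=p_0<p_1<\dots<p_m=n$ divide the cases into cells $(p_{r-1},p_r]$. The cells can be colored with three colors, adjacent cells differently, and each color can be assigned a scenario, so that for every cell $(k,j]$ and every $i\in(k,j]$:*

*(a) $S_i-S_k=d(k,i)$ in the scenario of that cell's color;*

*(b) $S_i-S_k\ge d(i,j)-d(k,j)$ in all three scenarios.*

Appendix A.1 gives the construction. Part (a) says that a cell overruns as early and as much as possible in its own scenario. Part (b) says that the path never drops quickly at the start of a cell, so a delay carries over from one cell into the next.

## 4 Guarantees for the linear program

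### 4.1 The cost of exchanging the maximum and the sum

**Theorem 1** *For every schedule $X$ there are scenarios $Z^1,Z^2,Z^3\in\mathcal U$ such that*

$$Q_i\le\sqrt2\,\big(W_i(Z^1)+W_i(Z^2)+W_i(Z^3)\big)\qquad\text{for all } i.$$

*They do not depend on the costs and can be computed with $O(n^2)$ arithmetic operations and square roots. Consequently, for all nonnegative costs,*

$$V(X)\le L(X)\le3\sqrt2\,V(X).$$

The proof is in Appendix A.2. Since the bound holds for each schedule separately, a minimizer of $L$ over any family of schedules and case orders is within $3\sqrt2$ of the minimum of $V$ over that family. The costliest of the three scenarios also approximates $V(X)$ within the same factor.

**Example 1** Take spreads $(20,5,20)$, buffers $(18,3,18)$, all $\mu_j=20$, and standard costs with $\phi=1$. Every run of two or more cases has $g<0$, because $\sqrt{425}<21$ and $\sqrt{825}<39$. Hence $W_j=(z_j-x_j)^+$ and $Q_1=Q_2=Q_3=2$, and adjacent cases cannot both overrun their allowances. Neither can cases 1 and 3, since their deviations sum to at most $\sqrt{825}+5<36$. Each scenario thus has at most one positive delay, so $V=2$ and $L=6$. No two scenarios satisfy Theorem 1 with any constant, and $3\sqrt2$ cannot be replaced by a number below 3.

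### 4.2 Exact evaluation and the role of the square root

**Theorem 2** *Given rational data, a schedule $X$ and a rational threshold, deciding whether $V(X)$ reaches the threshold is NP-hard. This holds for standard costs with $\phi=1$ and with $\mu_j\ge a_j$ for all $j$.*

The reduction, from Subset Sum, is in Appendix A.3. Dean et al. first introduce their set with arbitrary bounds on runs and only afterward calibrate them by square roots. The next result shows that Theorem 1 depends on this choice.

**Proposition 1** *Replace $d$ by another metric $D$ on $\{0,\dots,n\}$.*

*(a) With standard costs, $L(X)/V(X)$ can equal $n/2$. For every $\varepsilon>0$, approximating $V(X)$ within $n^{1-\varepsilon}$ is NP-hard.*

*(b) With general nonnegative costs, $L(X)/V(X)$ can exceed $n/4$ even for the concave bounds $D(k,i)=\min\{|i-k|,m\}$.*

Appendix A.4 gives both constructions.

### 4.3 Optimal start times

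From now on the costs are standard. Let $s=T-\sum_j\mu_j$ be the slack of the day. Set $a_j=b_j=0$ for integers $j\notin\{1,\dots,n\}$, which extends $d$ and $g$ to all integers. For integers $m\ge0$ define the moving-window sum

$$\Phi(m)=\sum_{k\in\mathbb Z}d(k,k+m),$$

and interpolate linearly between integers. For $m\ge1$ define

$$b^{(m)}_j=\sqrt{a_j^2+\dots+a_{j+m-1}^2}-\sqrt{a_{j+1}^2+\dots+a_{j+m-1}^2},\qquad s_m=\sum_jb^{(m)}_j=\Phi(m)-\Phi(m-1).$$

By (2), each $b_j^{(m)}$ is nonincreasing in $m$. Moreover,

$$\sum_ja_j=s_1>s_2>\dots>s_n=s_{n+1}=\dots=d(0,n).$$

For $\tau\ge s_n$, let $b(\tau)$ be the piecewise linear interpolation of the values $b(s_m)=b^{(m)}$, with $b(\tau)=b^{(1)}$ for $\tau\ge s_1$. Finally, let $\rho_r=d(n-r,n)+\sum_{j>n-r}\mu_j$ be the largest total duration of the last $r$ cases.

**Theorem 3** *For standard costs and every $T\ge0$,*

$$L^*=\min_{y\ge(s_n-s)^+}\Big\{\phi y+\sum_{r=1}^{n-1}\big(s_r-s-\min\{y,\rho_r\}\big)^+\Big\}.\tag{3}$$

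*If $y$ is a minimizer, an optimal schedule is obtained by using the buffers $b(s+y)$ and then lowering to $T$ every cumulative allowance that exceeds $T$.*

The proof is in Appendix A.5. The formula simplifies under the condition

$$s_M-s\le\mu_n+a_n,\qquad M=\lceil\phi\rceil.\tag{4}$$

Condition (4) says that, with buffers $b^{(M)}$, the last case is booked to start no later than $T$.

**Corollary 1** *For standard costs,*

$$L^*\ge\max_{0\le\lambda\le\phi}\{\Phi(\lambda)-\lambda s\},\tag{5}$$

*with equality under (4). If $\phi\le1$ and (4) holds, then*

$$L^*=\phi\Big(\sum_j(\mu_j+a_j)-T\Big)^+\le3V^*,$$

*and the factor 3 is attained.*

Appendix A.6 contains the proof. The experiments in [8] use $\phi=1$. In that setting, whenever (4) holds, the LP value is the same as if every case took its individual maximum. Pooling across cases lowers the value only when overtime costs more than waiting.

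### 4.4 Optimal case order

To form an *organ-pipe order*, start with the case of largest spread. Add the other cases in decreasing order of spread, alternately at the right and left ends.

**Theorem 4** *Fix $\Gamma$ and standard costs. An organ-pipe order minimizes $\Phi(m)$ over all orders, simultaneously for every $m$. If it satisfies (4), it also minimizes $L^*$ over all orders. Its schedule from Theorem 3 is then within $3\sqrt2$ of the smallest $V$ over all orders and feasible schedules.*

The proof, in Appendix A.7, uses the classical technique of two-point rearrangement [2]. The statement about $\Phi$ is a relative of the discrete rearrangement inequalities in [11, Chapter X].

Reversing an order leaves $\Phi$ unchanged. Thus the LP gives smallest-variance-first and largest-variance-first the same value whenever both satisfy (4).

Theorem 4 makes no claim about expected costs. It also holds $\Gamma$ fixed, whereas the simulated quantile used to calibrate $\Gamma$ in [8] can vary with the order.

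## 5 Numerical illustration

Consider five cases with means of 60 minutes, four with spread 10 and one with spread 60. Let $T=360$ and $\phi=3$, so $s=60$. Every order satisfies (4) and $s<s_3$. Hence $L^*=\Phi(3)-180$.

**Table 1** LP value by position of the most variable case

| Position | $\Phi(1)$ | $\Phi(2)$ | $\Phi(3)$ | $L^*$ |
|---|---|---|---|---|
| First or last | 100 | 173.25 | 241.25 | 61.25 |
| Second or fourth | 100 | 169.94 | 235.58 | 55.58 |
| Third | 100 | 169.94 | 233.22 | 53.22 |

Sorting by variance raises the LP value by 15% over the organ-pipe order. For the latter, Theorem 3 gives buffers $(0.82,\,0.82,\,47.50,\,4.14,\,6.72)$. The scenario $S_i=d(0,i)$ already costs 53.11 under this schedule. Here the exchange is nearly free, in contrast to Example 1.

## 6 Conclusion

For square-root bounds on runs, giving each patient a separate worst day overstates the worst-case cost by at most a universal constant. This supplies a guarantee for the LP of [8], while exact evaluation is NP-hard. With equal waiting costs the LP has an explicit solution, and under (4) with fixed $\Gamma$ it has an explicit optimal order.

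Two questions remain open. We have shown that the best constant in $L\le CV$ lies in $[3,3\sqrt2]$, but we have not determined it. Also, Theorem 2 concerns the evaluation of a given schedule and does not settle the complexity of computing $V^*$.

## A: Proofs

We use McShane's extension [15]. If $|S_p-S_q|\le d(p,q)$ on a subset $P$ of $\{0,\dots,n\}$, then

$$S_i=\min_{p\in P}\{S_p+d(p,i)\}\tag{6}$$

agrees with the given values on $P$ and satisfies the same inequality everywhere.

### A.1: Proof of Lemma 1

Call $d(k,j)$ the *height* of the cell $(k,j]$. Color the cells in order of decreasing height. Give each a color different from those of the nearest already colored cells on its left and right. (This is the usual three-coloring of a triangulated polygon, as in [9].) At every stage, consecutive colored cells differ in color. Hence, for every $\theta\ge0$, consecutive members of the list of cells higher than $\theta$ differ in color.

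Fix a color. For a breakpoint $p$, let $S_p^\theta=1$ if the last cell higher than $\theta$ that ends at or before $p$ has this color. Let $S_p^\theta=0$ otherwise, including when there is no such cell. Put

$$S_p=\int_0^\infty S_p^\theta\,d\theta .$$

Then $S_0=0$. The value $S^\theta$ changes only across cells higher than $\theta$. So $|S_p-S_q|$ is at most the largest height between $p$ and $q$, which is at most $d(p,q)$.

Across a cell $(k,j]$ of the fixed color, $S^\theta$ rises from 0 to 1 for every $\theta<d(k,j)$. Thus $S_j-S_k=d(k,j)$. Extend $S$ from the breakpoints by (6) to obtain a scenario.

For (a), it suffices to bound each term of (6) below by $S_k+d(k,i)$. If $p\ge j$, then

$$S_p+d(i,p)\ge S_j-d(j,p)+d(i,p)\ge S_j\ge S_k+d(k,i).$$

If $p\le k$, then by (2),

$$S_p+d(p,i)\ge S_k+d(k,j)-d(p,j)+d(p,i)\ge S_k+d(k,i).$$

For (b), take any cell $(k,j]$. If $p\le k$, then $S_p+d(p,i)\ge S_k-d(p,k)+d(p,i)\ge S_k$. If $p\ge j$, then by (2),

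$$S_p+d(i,p)\ge S_k-d(k,p)+d(i,p)\ge S_k+d(i,j)-d(k,j).$$

Both bounds imply (b). ∎

### A.2: Proof of Theorem 1

Choose breakpoints backward from $n$. Given a breakpoint $j>0$, let the preceding one be an index $k<j$ that maximizes $g(k,j)$. Every cell $(k,j]$ then satisfies

$$g(h,j)\le g(k,j)\qquad\text{for all }0\le h<j.\tag{7}$$

Take the three scenarios of Lemma 1. Finding the breakpoints, the coloring and the paths takes $O(n^2)$ operations.

Fix a cell $(k,j]$ and $i\in(k,j]$. Let $W$ be the value of $W_i$ in the scenario of this cell's color. Let $W'$ be its value in the scenario of the preceding cell's color, with $W'=0$ if $k=0$. The two colors differ, so it suffices to prove

$$g(h,i)\le\sqrt2\,W+W'\qquad\text{for all }0\le h<i.\tag{8}$$

Lemma 1(a) gives $W\ge g(k,i)^+$. If $i=j$, then (8) follows from (7). Assume $i<j$. If $k\le h<i$, then (2) and (7) give

$$g(h,i)\le g(k,i)+g(h,j)-g(k,j)\le W.$$

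It remains to treat $h<k$. Let $(k',k]$ be the preceding cell and put $H=g(k',k)$, so that $g(h,k)\le H$. Write

$$\ell=d(k,j),\qquad\alpha=d(k,i)/\ell,\qquad\beta=d(i,j)/\ell .$$

Then $\alpha^2+\beta^2=1$, which implies

$$2(1-\alpha)(1-\beta)=(\alpha+\beta-1)^2,\qquad0\le\alpha+\beta-1\le\sqrt2-1.\tag{9}$$

*Step 1: the gain from starting before $k$.* For $t>k$ let

$$\Delta(t)=d(h,k)+d(k,t)-d(h,t)=\frac{2\,d(h,k)\,d(k,t)}{d(h,k)+d(k,t)+d(h,t)}.$$

The denominator increases with $t$, so $\Delta(i)\ge\alpha\Delta(j)$. We also have $g(h,t)=g(h,k)+g(k,t)-\Delta(t)$. At $t=j$, this and (7) give $\Delta(j)\ge g(h,k)$. At $t=i$, we obtain

$$g(h,i)\le g(k,i)+(1-\alpha)\,g(h,k)\le g(k,i)+(1-\alpha)H.\tag{10}$$

*Step 2: the buffer inside the cell.* By (7), $g(i,j)\le g(k,j)$, that is, $B_i-B_k\le(1-\beta)\ell$. Hence

$$g(k,i)\ge(\alpha+\beta-1)\ell.\tag{11}$$

*Step 3: the delay carried over.* In the preceding cell's scenario, Lemma 1 gives $S_k-S_{k'}=d(k',k)$ and $S_i-S_k\ge-(1-\beta)\ell$. Therefore

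$$W'\ge H+(S_i-S_k)-(B_i-B_k)\ge H-2(1-\beta)\ell .$$

Multiplying by $1-\alpha$ and using (9) and (11),

$$(1-\alpha)H\le W'+(\alpha+\beta-1)^2\ell\le W'+(\sqrt2-1)\,g(k,i).$$

Substituting in (10) proves (8), and hence the bound on $Q_i$. Multiplying that bound by $c_i$ and summing gives $L\le3\sqrt2\,V$. ∎

### A.3: Proof of Theorem 2

Take positive integers $w_1,\dots,w_N$ with sum $\Omega$, and a target $1\le K\le\Omega$. Deciding whether some set $I$ has $w(I):=\sum_{i\in I}w_i=K$ is NP-hard [12].

*The spreads.* Let $E=1/(4(N+1)^2)$ and $\epsilon=E/\Omega$. Put

$$t_i=8+\epsilon w_i,\qquad\alpha_i=t_i/2-8/t_i\ge3,\qquad\beta_i=t_i/2+8/t_i\ge5,\qquad\delta_i=\beta_i-5 .$$

Then $\beta_i^2=\alpha_i^2+16$ and $(\alpha_i-3)+\delta_i=\epsilon w_i$. For a number $F\in[6,15]$ chosen below, take $\Gamma=1$, all $\mu_j=15$, and the spreads

$$F,\ (4,\alpha_1,3,4),\ F,\ (4,\alpha_2,3,4),\ F,\ \dots,\ (4,\alpha_N,3,4),\ F.$$

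Call the groups in parentheses *blocks*.

For a set $I$, the *zigzag* of $I$ is made of the following *legs*. It rises by $F$ across each $F$-case. Across a block $i\in I$ it moves by $-4,+\alpha_i,-5$, the last leg covering two cases. Across a block $i\notin I$ it moves by $-\beta_i,+3,-4$, the first leg covering two cases. Each leg attains its bound in (1).

Put $R_k=F+k(F-6)$ and $D_k=\sqrt{F^2+k(F^2+50)}$. The total rise of the zigzag is

$$d(0,n)-G+\epsilon w(I),\qquad\text{where } G=d(0,n)-R_N+\sum_i\delta_i.\tag{12}$$

By the triangle inequality, $0\le G-(D_N-R_N)\le E$. At $F=6$ we have $D_N-R_N>5$, and at $F=15$ we have $D_N-R_N\le-1$. Also, $G$ is $2(N+1)$-Lipschitz in $F$. Bisection therefore finds, in polynomial time, a rational $F$ with

$$\epsilon K\le G\le\epsilon(K+\tfrac12).\tag{13}$$

*The schedule.* Let $P=\Omega+1$ and $b_j=a_j-\gamma_j$. Here $\gamma_j=\eta P$ for the $F$-cases and the 3-cases, $\gamma_j=\eta(P+w_i)$ for the $\alpha_i$-case, and $\gamma_j=0$ for the 4-cases. Choose $\eta$ so that $\sum_j\gamma_j=\epsilon/4$, and let $T=\sum_jx_j$.

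For a run of at least two cases, the sum of the spreads exceeds $d$ by at least $6-3\sqrt2>1$, so $g<0$. Hence $W_j=(z_j-x_j)^+\le\gamma_j$, and adjacent cases cannot both overrun their allowances. We claim that

$$V(X)\ge\eta\big((2N+1)P+K\big)\tag{14}$$

if and only if some $I$ has $w(I)=K$.

*Necessity.* At most one case per block can overrun. Since $P>\Omega$, a scenario achieving (14) has an overrun in every $F$-case and in exactly one case per block. The set $I$ of blocks whose $\alpha_i$-case overruns must satisfy $w(I)\ge K$.

On each upward leg of the zigzag of $I$, the scenario rises by at least $a_j-\gamma_j$. On each downward leg, it falls by no more than the zigzag does. By (12) and $S_n\le d(0,n)$, we get $\epsilon w(I)\le G+\epsilon/4$. Now (13) gives $w(I)=K$.

*Sufficiency.* Let $w(I)=K$. We show that the zigzag satisfies (1) on every run of consecutive legs. It then extends by (6) to a scenario achieving (14).

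First consider a run that starts and ends with an $F$-case and contains $k$ blocks. The upper bound is an equality for $k=0$, and follows from (12) and (13) for $k=N$. For $0<k<N$, the rise is at most $R_k+E$ and the permitted rise is at least $D_k$. The function $f(k)=D_k-R_k$ satisfies $f(0)=0$ and $f(N)\ge-E$, and on $[0,N]$,

$$-f''(k)=\frac{(F^2+50)^2}{4D_k^3}\ge\frac{\sqrt{F^2+50}}{4(N+1)^{3/2}}\ge\frac2{(N+1)^2}.$$

Hence $f(k)\ge-E+k(N-k)/(N+1)^2\ge E$, as required.

Every prefix or suffix of the legs of block $i$ has its sum in $[-6-\delta_i,0]$. Adding partial or whole blocks at the ends of a run therefore preserves the upper bound. The same fact, with $F\ge6$, shows that a run containing an $F$-case falls by at most $6+E$. If such a run has more than one leg, its permitted fall is at least $\sqrt{52}>7$.

Within a block, one leg or two opposite legs satisfy (1). All three legs fall by at most $6+E<\sqrt{50}$. This covers all runs. ∎

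### A.4: Proof of Proposition 1

(a) Given a graph on vertices $1,\dots,N$, let $n=2N$. For each edge $r<r'$ put

$$D(2r-2,2r'-1)=D(2r-1,2r'-2)=1,$$

and let all other distances between distinct points be 2. Give odd cases buffer 1 and even cases buffer 3. Then $W_{2r}=0$ and $W_{2r-1}=(S_{2r-1}-S_{2r-2}-1)^+\le1$, so $L=N$.

For an edge $r<r'$, the deviations of cases $2r-1$ and $2r'-1$ sum to at most 2. The vertices with positive delay therefore form an independent set. Conversely, given an independent set, put $S_{2r-2}=-1$ and $S_{2r-1}=1$ for its vertices and $S=0$ elsewhere, and shift so that $S_0=0$. This is a scenario with delay 1 at each chosen vertex.

So $V$ is the independence number. A complete graph gives the ratio $n/2$. Approximating the independence number within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [18], which gives the second claim.

(b) Let $n=2m-1$. Put $q_k=2^{-k-1}$ for $0\le k<m$, and $q_k=0$ for $k\ge m$. Take $B_i=i+q_i-q_0$. Let $c_{m+r}=1/q_r$ for $0\le r<m$, and let the other costs be zero. Since $Q_{m+r}\ge g(r,m+r)=q_r$, we have $L\ge m$.

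In any scenario, $e(k,i)=(i-k)-(S_i-S_k)$ is nonnegative and additive over runs. For $i\ge m$ we have $W_i=\max_{k\le i}\{q_k-e(k,i)\}$. If the cost is positive, let $m+r^*$ be the last index with positive delay. Then $e(m,m+r^*)<1/2$.

If a positive $W_i$ with $i\ge m$ is attained at $k$, then $k<m$ and $e(k,m)<1/2$. Thus $e(k,m+r^*)<1$. A run longer than $m$ has $e\ge1$, so $k\ge r^*$ and $W_i\le q_{r^*}$. The cost is at most $\sum_{r\le r^*}q_{r^*}/q_r<2$. Hence $L/V>m/2>n/4$. ∎

### A.5: Proof of Theorem 3

Extend $Q_i=\max_{k\le i}g(k,i)$ to all integers $i$. Then $Q_i=0$ for $i\le0$ and $Q_i=Q_n$ for $i\ge n$. Each case lies in $m$ windows of length $m$, so

$$\sum_{k\in\mathbb Z}g(k,k+m)=\Phi(m)-mB_n.\tag{15}$$

*Lower bound.* Let $X\in\mathcal X$ and $y=Q_n$. Since $B_n\le s$ and $y\ge g(0,n)$, we have $y\ge(s_n-s)^+$. In (15), bound each window ending at $i<n$ by $Q_i$. This gives

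$$\Phi(m)-ms\le\sum_{i=1}^{n-1}Q_i+\sum_{r=1}^mg(n-r,n).\tag{16}$$

For $r<n$, nonnegativity of the allowances gives $g(n-r,n)\le\min\{y,\rho_r\}$. So for $0\le m<n$,

$$\sum_{i=1}^{n-1}Q_i\ge\sum_{r=1}^m\big(s_r-s-\min\{y,\rho_r\}\big).$$

The summands are nonincreasing in $r$. Choosing $m$ to include exactly the positive ones shows that $L(X)$ is at least the right side of (3).

*Upper bound.* Let $y$ minimize (3) and put $\tau=s+y$. Use tildes for the schedule with buffers $\tilde b=b(\tau)$ before it is cut off at $T$. If $\tau\ge s_1$, let $m=0$. Otherwise choose $1\le m<n$ with $s_{m+1}\le\tau\le s_m$, so that $b^{(m+1)}\le\tilde b\le b^{(m)}$.

Lengthening a run that ends at $i$ changes $\tilde g$ by

$$\tilde g(k-1,i)-\tilde g(k,i)=b_k^{(i-k+1)}-\tilde b_k .$$

This is nonnegative when $i-k+1\le m$ and nonpositive otherwise. Hence $\tilde Q_i=\tilde g(i-m,i)$ for every integer $i$. In particular, $\tilde Q_n=\tilde Q_{n+m}=0$. By (15),

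$$\sum_{i=1}^{n-1}\tilde Q_i=\Phi(m)-m\tau=\sum_{r=1}^{n-1}(s_r-\tau)^+.$$

Let $\tilde A_i=\tilde x_1+\dots+\tilde x_i$. Then $\tilde A_n-T\le y$. Also, $\tilde Q_n=0$ implies $\tilde A_n-\tilde A_{n-r}\ge\rho_r$. Replacing every $\tilde A_i$ by $\min\{\tilde A_i,T\}$ gives a feasible schedule and raises $Q_i$ by at most $(\tilde A_i-T)^+$. Its cost is therefore at most

$$\phi y+\sum_{r=1}^{n-1}\big[(s_r-\tau)^++(y-\rho_r)^+\big].$$

The $r$th summand of (3) is $\big(s_r-\tau+(y-\rho_r)^+\big)^+$. The two summands agree unless $s_r<\tau$ and $\rho_r<y$.

Suppose some $r$ satisfies both inequalities. Then $y>(s_n-s)^+$, so $y$ can be lowered slightly. Summand $r'$ of (3) equals

$$\max\{0,\ s_{r'}-s-y,\ s_{r'}-s-\rho_{r'}\}.$$

Its middle entry is strictly below the last entry for $r'\le r$, and strictly below 0 for $r'\ge r$. Lowering $y$ slightly thus changes no summand and reduces $\phi y$, contradicting optimality. So the cost is at most the right side of (3). ∎

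### A.6: Proof of Corollary 1

By (16), every feasible schedule satisfies $\Phi(m)-ms\le\sum_{i=1}^{n-1}Q_i+mQ_n$ for all integers $m\ge0$. By interpolation, the same holds for real $\lambda\ge0$. Restricting to $\lambda\le\phi$ gives (5).

Under (4), the choice $y=(s_M-s)^+$ is admissible in (3) and satisfies $y\le\rho_1$. If $s\le s_M$, its objective value is

$$\phi(s_M-s)+\sum_{r<M}(s_r-s_M)=\Phi(\phi)-\phi s.$$

If $s>s_M$, its value is $\sum_r(s_r-s)^+=\Phi(m)-ms$ for some integer $m\le M-1<\phi$. In both cases equality holds in (5).

For $\phi\le1$, this gives $L^*=\phi(s_1-s)^+$. Apply Lemma 1 with each case as its own cell. Then $W_j\ge(a_j-b_j)^+$ in one of the three scenarios. Every $X\in\mathcal X$ therefore satisfies

$$3V(X)\ge\phi\sum_j(a_j-b_j)^+\ge\phi(s_1-s)^+=L^*.$$

In Example 1 with $T=99$, condition (4) holds, $L^*=6$ and $V^*\le2$. The factor 3 is attained. ∎

### A.7: Proof of Theorem 4

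Allow the $n$ values $a_j^2$ to occupy any distinct integer positions. Let $v:\mathbb Z\to[0,\infty)$ be the resulting arrangement, so that $\Phi(m)=\sum_J\sqrt{v(J)}$, summed over intervals $J$ of length $m$.

For an integer $t$, consider the reflection $j\mapsto t-j$. In each mirror pair of positions, move the larger value to the position closer to $1/4$. These preferred positions all lie on one side of $t/2$.

This operation does not increase $\Phi(m)$. A symmetric interval keeps its sum. Pair any other interval $J$ with its mirror image $J'$. The set $J\cap J'$ is symmetric, and $J\setminus J'$ lies on one side of $t/2$, say the preferred side. The operation preserves $v(J)+v(J')$, and the new $v(J)$ is at least both old sums. By concavity, $\sqrt{v(J)}+\sqrt{v(J')}$ does not increase.

Whenever the operation changes $v$, it strictly decreases $\sum_jv_j|j-\tfrac14|$. Only finitely many arrangements lie below any given value of this sum. Repeating the operation therefore reaches an arrangement that no reflection changes. Any two positions form a mirror pair for some $t$, so this arrangement satisfies

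$$v_0\ge v_1\ge v_{-1}\ge v_2\ge v_{-2}\ge\cdots.$$

It is an organ-pipe order, and its values of $\Phi$ are no larger than those of the starting order.

Inequality (5) holds for every order. Its right side is smallest for the organ-pipe order, and (4) gives equality there. So this order minimizes $L^*$. The last assertion follows from Theorem 1. ∎
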